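\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\h}[1]{\hat{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[]{Efficient estimation with population level information when the survey weights have infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the composite empirical likelihood estimator of Chaudhuri, Handcock and Rendall, which combines an informative sample with known population moments. Existing theory for such estimators requires the inverse probability weighted constraints to have at least a finite variance. We assume only that the constraints are integrable, and find a necessary and sufficient condition for the estimator to be asymptotically normal and efficient in every model with a finite information bound. The condition allows regularly varying tails of any index greater than one. When it fails, no system of non-negative weights achieves the root-$N$ rate in all such models. A strictly weaker condition determines when any estimator does so, and a linearized estimator is then efficient. We also extend the comparison with the pseudo-empirical likelihood estimator to smoothed and to fitted weights. In an application to sampling with probability proportional to size, the gain is a polynomial factor in the rate of convergence.
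\end{abstract}

\maketitle

\section{Introduction}

Analysts of survey data often know some population moments from a census or a register. Such information matters most when part of the population is rarely sampled. In that situation a few observations carry very large weights, and the weighted estimating functions may have no finite variance. It is then unclear whether the usual ways of combining the two sources remain valid.

\citet{CHR} combine them through a \emph{composite empirical likelihood} (CE), in which each observation is weighted by its conditional visibility $\nu$. This is the expectation of the inclusion probability $\pi$ given the observed variables. They show that the CE estimator is consistent and asymptotically normal. For $\nu=\pi$ they also show that it is at least as efficient as the \emph{pseudo-empirical likelihood} estimator of \citet{CS} (CS) and the unconstrained \emph{pseudo-likelihood} (PL) estimator. The estimator of a mean with $\nu=\pi$ goes back to \citet{Kim}. If $h$ denotes the centered constraint function, the conditions of \citet{CHR} require an integrable bound on $|h/(\nu+\kappa^Th)|^3$ for all $\kappa$ near zero. This forces $h/\nu$ to be bounded.

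The general theory of estimation with side information is less restrictive \citep{Haberman,QL,Owen,PS,WP}, but it still works with square integrable constraints. Here that means $E[|h|^2/\nu]<\infty$. Efficiency bounds under informative Poisson sampling are derived by \citet{MTK}. \citet{CM} treat dependent, non-informative designs whose limiting inclusion probabilities are bounded away from zero.

Weights of infinite variance have mostly been studied without population level constraints. \citet{KT} show that the information bound can be infinite, and \citet{MW} obtain stable limits at rates slower than $N^{-1/2}$. \citet{LF} use a biased-sample empirical likelihood to moderate large weights, and \citet{Peng} adapts empirical likelihood to a heavy-tailed mean. With constraints a new possibility arises. The information bound can be finite although neither the weighted estimating function nor the weighted constraint has a variance, because their large values cancel. We know of no result that says when this bound can be attained.

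In this paper we answer that question for independent selection. Sections \ref{sec:model} and \ref{sec:est} specify the model, the bound and the estimators. In Section \ref{sec:asymp} we replace the moment assumptions of \citet{CHR} by a condition that is necessary and sufficient for the CE estimator to attain every finite bound (Theorem \ref{thm:CE}). We then find the exact condition under which any estimator can do so (Theorem \ref{thm:LE}). The latter is related to the criterion of \citet{Griffin} for tightness of Student's statistic, and one step of our proof is a multivariate counterpart of his sufficiency result. The same section removes the restriction $\nu=\pi$ from the efficiency comparison, allows $\nu$ to be fitted, and justifies the usual standard errors and likelihood ratio tests. In Section \ref{sec:pps} we give a design under which the CE estimator converges at rate $N^{-1/2}$, while the CS and PL estimators converge at an arbitrarily slow polynomial rate. Proofs are in the Appendix.

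\section{Model and Design Specification}\label{sec:model}

The population consists of $N$ independent draws from a superpopulation, and $V$ is the vector of variables recorded on a sampled unit. We write $|\cdot|$ for the Euclidean or operator norm, $x^{\otimes2}=xx^T$, $x\wedge y=\min(x,y)$ and $E[X;A]=E[X1_A]$. A set $A$ of values of $V$ is identified with the event $\{V\in A\}$. Symmetric matrices are ordered by non-negative definiteness.

\subsection{Model specification}
The population level information is $E[g(V)]=\gamma$, with $\gamma\in\R^r$ known. Put $h=g-\gamma$.

\smallskip
\noindent{\bf Assumption 1: Integrable constraints.} $E|h|<\infty$, $E[h]=0$, and $P(a^Th\neq0)>0$ for every $a\ne0$.

\smallskip
\noindent{\bf Assumption 2: Smooth estimating function.} The function $\psi_\theta(V)\in\R^p$ is continuously differentiable in $\theta$ on a closed ball around $\theta_0\in\R^p$. On this ball $|\psi'_\theta(V)|\le L(V)$, with $E[L]<\infty$. Further, $E[\psi_{\theta_0}]=0$ and $G=E[\psi'_{\theta_0}]$ is non-singular.

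\smallskip
By a \emph{model} we mean a function satisfying Assumption 2. We write $\psi$ for $\psi_{\theta_0}$.

\subsection{Design specification}
Let $I_i$ indicate that unit $i$ belongs to the sample $\mc S$, and let $n=\sum_iI_i$.

\smallskip
\noindent{\bf Assumption 3: Independent selection.} The triples $(V_i,\pi_i,I_i)$ are i.i.d., $0<\pi\le1$, and $P(I=1\mid V,\pi)=\pi$.

\smallskip
This is the i.i.d.\ setting of \citet[Section 6]{CHR}, with the inclusion indicators made explicit. Assumptions 1 and 3 are in force throughout. The conditional visibility is $\nu(V)=E[\pi\mid V]>0$, and $\Upsilon=E[\nu]$. Except in Section \ref{sec:fit}, $\nu$ is known. For any function $y$ of $V$ we put
\[
\tilde y_i=\frac{I_i\,y(V_i)}{\nu(V_i)},\qquad\text{so that}\qquad E[\tilde y]=E[y],\quad E[\tilde y^{\otimes2}]=E[y^{\otimes2}/\nu].
\]
The weighted constraints are $U_i=\tilde h_i$. They have mean zero but need have no moment beyond the first. Sums without limits run over $i=1,\ldots,N$.

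\subsection{The information bound}
We say that a model has a \emph{finite bound} if
\begin{equation}\label{eq:finite}
E\left[|\psi-Bh|^2/\nu\right]<\infty\quad\text{for some $p\times r$ matrix $B$.}
\end{equation}
Let $\mc H$ be the finite dimensional space of functions $a^Th$ with $E[(a^Th)^2/\nu]<\infty$. Subtract from each coordinate of $\psi-Bh$ its projection on $\mc H$ in the inner product $E[y_1y_2/\nu]$. This gives a residual $\eps=\psi-B_0h$ with
\begin{equation}\label{eq:orth}
E[\eps\,a^Th/\nu]=0\quad\text{for all $a^Th\in\mc H$.}
\end{equation}
Define
\[
\Omega=E[\eps^{\otimes2}/\nu],\qquad \mc V=G^{-1}\Omega\,(G^T)^{-1}.
\]
For every $B$ satisfying \eqref{eq:finite} the coordinates of $(B-B_0)h$ lie in $\mc H$. Hence
\begin{equation}\label{eq:pyth}
E\left[(\psi-Bh)^{\otimes2}/\nu\right]=\Omega+E\left[\{(B-B_0)h\}^{\otimes2}/\nu\right],
\end{equation}
and $B_0$ is unique. When $\tilde\psi$ and $U$ have finite variances, $\mc V$ is the matrix $\mc V_{CE}$ of \citet{CHR}. Theorem \ref{thm:eff} shows that it is the information bound in general.

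\section{The empirical likelihood estimator and its alternatives}\label{sec:est}

The CE weights maximize
\[
L_{CE}(w)=\sum_{i\in\mc S}\log w_i-n\log\Big(\sum_{i\in\mc S}\nu_iw_i\Big)
\]
over the simplex, subject to $\sum_{\mc S}w_ih_i=0$. In the variables $\nu_iw_i/\sum_j\nu_jw_j$ this is an ordinary empirical likelihood problem for the $U_i$ \citep[Lemma 4.1]{CHR}. By Assumption 1 the origin is interior to the convex hull of the support of $U$. Almost surely it is therefore interior to the convex hull of $U_1,\ldots,U_N$ for all large $N$. The solution is then $\h w_i\propto q_i/\nu_i$, where
\begin{equation}\label{eq:q}
q_i=\frac1{1+\h\kappa^TU_i}>0,\qquad \sum q_iU_i=0,
\end{equation}
and $\h\kappa$ maximizes $\sum\log(1+\kappa^TU_i)$ \citep{Owen}. The estimator $\h\theta_{CE}$ solves $\sum q_i\tilde\psi_{\theta,i}=0$.

The \emph{linearized estimator} $\h\theta_{LE}$ solves the same equation with $q_i$ replaced by
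\[
1-U_i^T\Big(\sum_j U_j^{\otimes2}\Big)^{-1}\sum_j U_j .
\]
These are linear calibration weights in the sense of \citet{DS}, and they may be negative.

The PL estimator uses the weights $1/\pi_i$. The CS estimator uses $1/\{\pi_i(1+\lambda^Th_i)\}$, with $\lambda$ chosen to satisfy the constraint. Put
\[
\mc V(B)=G^{-1}E\left[(\psi-Bh)^{\otimes2}/\pi\right](G^T)^{-1}.
\]
Under the conditions of \citet[Section 6]{CHR}, the asymptotic covariance matrices of the PL and CS estimators are $\mc V(0)$ and $\mc V(B_1)$, where $B_1=E[\psi h^T]E[hh^T]^{-1}$.

\section{Asymptotic properties of the estimators}\label{sec:asymp}

We first state two conditions, indexed by $t\in\{1,\infty\}$. They involve the design and the constraints, but not the model.

\smallskip
\noindent{\bf Condition $\mathrm C_t$: Rare groups cause bounded standardized bias.} There are $C<\infty$ and $\delta>0$ with the following property. For every $a\in\R^r$ and every set $A$ with $E[\nu;A]\le\delta$, the function $y=(a^Th\wedge t\nu)1_{A^c}$ satisfies
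\begin{equation}\label{eq:C}
E[y]\le\left\{C\,E[\nu;A]\,E[y^2/\nu]\right\}^{1/2}\quad\text{whenever $E[y^2/\nu]<\infty$.}
\end{equation}

For $t=\infty$ the left side is $-E[a^Th;A]$, the bias caused by missing the group $A$. A sample is likely to miss $A$ as long as $N$ is at most of order $1/E[\nu;A]$. At that population size the right side is essentially a multiple of the standard error from the remaining units. Condition $\mathrm C_1$ asks for the same bound after the weighted values have been capped from above. Rescaling $a$ shows that $\mathrm C_1$ implies $\mathrm C_\infty$.

We say that an estimator defined by an estimating equation \emph{attains the bound} if, with probability tending to one, the equation has a unique root $\h\theta$ in some fixed neighborhood of $\theta_0$, and
\begin{equation}\label{eq:attain}
N^{1/2}(\h\theta-\theta_0)=-G^{-1}N^{-1/2}\sum\tilde\eps_i+o_P(1)\ \Rightarrow\ N(0,\mc V).
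\end{equation}
For the converse statements a small class of models suffices. Let $\mc Y$ be the set of real functions $y$ of $V$ such that $|y|\le c|h|$ for some $c$, and $E[(y-b^Th)^2/\nu]<\infty$ for some $b$. For $y\in\mc Y$ the ratio model $\psi_\theta=y-\theta\nu$ has a finite bound, and $\theta_0=E[y]/\Upsilon$. If $h$ is bounded, so is every $y\in\mc Y$.

\begin{thm}\label{thm:CE}
The following statements are equivalent.
\begin{enumerate}
\item Condition $\mathrm C_1$ holds.
\item $\h\theta_{CE}$ attains the bound in every model with a finite bound.
\item There are random weights $w_{Ni}\ge0$, not depending on $y$, such that for every $y\in\mc Y$,
\[
\sum_{i\in\mc S}w_{Ni}\,y(V_i)-E[y]=O_P(N^{-1/2}).
\]
\end{enumerate}
\end{thm}

Thus if any non-negative weights achieve the root-$N$ rate on $\mc Y$, the CE weights attain every finite bound. The next theorem places no restriction on the form of the estimator.

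\begin{thm}\label{thm:LE}
The following statements are equivalent.
\begin{enumerate}
\item Condition $\mathrm C_\infty$ holds.
\item $\h\theta_{LE}$ attains the bound in every model with a finite bound.
\item There are measurable functions $T_N$, which may depend on the law of $(V,\pi)$ but not on $y$, such that for every $y\in\mc Y$,
\[
T_N\big(\{V_i,\pi_i,I_i,I_iy(V_i)\}_{i\le N}\big)-E[y]=O_P(N^{-1/2}).
\]
\end{enumerate}
\end{thm}

The conditions hold in common heavy-tailed situations. They are distinct, and neither is automatic.

\begin{lem}\label{lem:cond}
\begin{enumerate}
\item Condition $\mathrm C_1$ holds if the range of $V$ can be split into finitely many cells $A_j$, each satisfying one of the following.
\begin{enumerate}
\item $E[|h|^2/\nu;A_j]<\infty$.
\item The tail $F_j(x)=P(|U|>x,A_j)$ is regularly varying with exponent $-\beta_j<-1$. For some $c>0$ and all large $x$, $P(|a^TU|>x,A_j)\ge cF_j(x)$ for all unit vectors $a$ in the linear span of $h(A_j)$.
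\end{enumerate}
\item There is a population with $h=\pm1$ and $\nu=\pi$ for which $\mathrm C_\infty$ fails. There is another for which $\mathrm C_\infty$ holds and $\mathrm C_1$ fails.
\end{enumerate}
\end{lem}

The second requirement in (b) is automatic if the span is a line. This covers a scalar constraint, and also constraints that are constant on cells, such as known age-specific birth probabilities.

We now justify calling $\mc V$ a bound. Given $n$, the sampled pairs $(V_i,\pi_i)$ are i.i.d.\ with density $\pi/\Upsilon$ relative to the population law. This is the experiment on which $L_{CE}$ is based. Let $\mc T$ be the space of bounded functions $s(V)$ with $E[s\nu]=0$ and $E[sh]=0$. For small $\zeta$, tilting the population law in proportion to $1+\zeta s$ preserves both $\nu$ and the constraint. It moves $\theta_0$ to a nearby root $\theta_s(\zeta)$. An estimator $T_n$ is \emph{regular} if $n^{1/2}\{T_n-\theta_s(n^{-1/2})\}$ has a limit law under $\zeta=n^{-1/2}$ that is the same for all $s\in\mc T$.

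\begin{thm}\label{thm:eff}
Consider any model.
\begin{enumerate}
\item If \eqref{eq:finite} fails, no regular estimator exists.
\item If \eqref{eq:finite} holds, the limit law of every regular estimator is the convolution of $N(0,\Upsilon\mc V)$ with another law. Under $\mathrm C_1$, $\h\theta_{CE}$ is regular with limit $N(0,\Upsilon\mc V)$.
\item Under $\mathrm C_1$, $\h\theta_{CE}\to\theta_0$ in probability whether or not \eqref{eq:finite} holds. The convergence is almost sure if $E[(|\psi|+L)^{1+\delta}/\nu^{\delta}]<\infty$ for some $\delta>0$.
\end{enumerate}
\end{thm}

The factor $\Upsilon=\lim n/N$ only reflects the change of normalization from $N$ to $n$.

\subsection{Comparison with the alternative estimators}
Let
\[
\tau^2(V)=\nu(V)\,E[1/\pi\mid V]-1\ge0 .
\]
This is the squared coefficient of variation of the design weights in the sample, given $V$.

\begin{thm}\label{thm:comp}
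Suppose $\mathrm C_1$ holds, and let $B$ be any $p\times r$ matrix.
\begin{enumerate}
\item If $\mc V(B)$ is finite, then $\h\theta_{CE}$ attains the bound, and
\[
G\{\mc V(B)-\mc V\}G^T=E\left[\{(B-B_0)h\}^{\otimes2}/\nu\right]+E\left[\tau^2(\psi-Bh)^{\otimes2}/\nu\right]\ge0 .
\]
\item If $N^{-1}\sum_{\mc S}(\psi-Bh)(V_i)/\pi_i=O_P(N^{-c})$ for some $0<c<1/2$, then $\h\theta_{CE}-\theta_0=O_P(N^{-c})$. In particular this holds whenever $\h\theta_{PL}-\theta_0=O_P(N^{-c})$.
\end{enumerate}
\end{thm}

Taking $B=B_1$ and $B=0$ in the first part extends the efficiency theorem of \citet{CHR} to every $\nu$. The first term of the difference is their gain. The second is the gain from smoothing the weights, in the sense of \citet{Beaumont}.

\subsection{The case where the conditional visibility is estimated}\label{sec:fit}
Suppose $\nu=\nu(\cdot\,;\alpha_0)$, and $\log\nu(v;\alpha)$ is continuously differentiable near $\alpha_0$. Assume that its gradient there is bounded in norm by $m(v)$, with $E[\nu m^2]<\infty$. Let $\dot\ell$ be the gradient at $\alpha_0$, and put
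\[
D=E[\eps\dot\ell^T],\qquad J=E[\nu\dot\ell^{\otimes2}].
\]
We assume that $J$ is non-singular. In their application \citet{CHR} fit $\nu$ by a Gamma regression of the design weights on $V$. The usual expansion for such a fit is
\begin{equation}\label{eq:gamma}
\h\alpha-\alpha_0=-J^{-1}N^{-1}\sum I_i\dot\ell_i(\nu_i/\pi_i-1)+o_P(N^{-1/2}).
\end{equation}

\begin{thm}\label{thm:fit}
Suppose $\mathrm C_1$ and \eqref{eq:finite} hold, and $\h\alpha-\alpha_0=O_P(N^{-1/2})$. Let $\check\theta_{CE}$ be the CE estimator computed with $\nu(\cdot\,;\h\alpha)$.
\begin{enumerate}
\item $\check\theta_{CE}-\theta_0=-G^{-1}\{N^{-1}\sum\tilde\eps_i-D(\h\alpha-\alpha_0)\}+o_P(N^{-1/2})$.
\item Suppose also that \eqref{eq:gamma} holds and $\tau^2$ is a finite constant, as the Gamma variance function prescribes. Then $N^{1/2}(\check\theta_{CE}-\theta_0)\Rightarrow N(0,\check{\mc V})$, where
\[
\check{\mc V}=G^{-1}(\Omega+\tau^2DJ^{-1}D^T)(G^T)^{-1}\le(1+\tau^2)\mc V .
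\]
Moreover $(1+\tau^2)\mc V\le\mc V(B)$ whenever $\mc V(B)$ is finite.
\end{enumerate}
\end{thm}

Constancy of $\tau^2$ cannot simply be dropped from this comparison. Let $V$ be uniform on $\{-1,0,1\}$, with $h=V$ and $\psi_\theta=V^2-\theta$. Choose the law of $\pi$ so that $E[1/\pi\mid V]$ is a constant $c$ while $\nu(1)\ne\nu(-1)$. Then $B_1=0\ne B_0$. For the saturated regression $DJ^{-1}\dot\ell=\eps/\nu$, so part 1 and \eqref{eq:gamma} give the influence function $I\eps/\pi$. Its variance is $cE[(\psi-B_0h)^2]$, which exceeds the CS variance $cE[\psi^2]$.

\subsection{Estimating asymptotic covariance matrices}
Inference does not require knowing which combinations of the constraints have infinite variance. Let $\h G=N^{-1}\sum q_i\tilde\psi'_{\h\theta_{CE},i}$ and $\h\Omega=N^{-1}\sum\h e_i^{\otimes2}$. Here the $\h e_i$ are the residuals from the least squares regression of $\tilde\psi_{\h\theta_{CE},i}$ on $U_i$, without intercept. Let $R_N$ be twice the decrease in the maximum of $L_{CE}$ when the constraint $\sum_{\mc S}w_i\psi(V_i)=0$ is added.

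\begin{thm}\label{thm:inf}
Under $\mathrm C_1$ and \eqref{eq:finite}, $\h G^{-1}\h\Omega(\h G^T)^{-1}\to\mc V$ in probability. If $\Omega$ is non-singular, then $R_N\Rightarrow\chi^2_p$.
\end{thm}

\section{Application to sampling with probability proportional to size}\label{sec:pps}

Let $V=(X,Y)$, where the size $X$ satisfies $P(X\le x)=x^\beta$ on $(0,1)$ for some $0<\beta<1$. Let $\pi=\nu=X$, and suppose that the mean size $\mu$ is known, so that $h=X-\mu$. We estimate $\theta_0=E[Y]$ using $\psi_\theta=Y-\theta$. Assume that small units have similar responses, in the sense that $|Y-y_0|\le cX^{1/2}$ for unknown constants $y_0$ and $c$.

For large $x$,
\[
P(|U|>x)=\frac{\beta}{1+\beta}\Big(\frac{\mu}{1+x}\Big)^{1+\beta}.
\]
So $U$ has infinite variance, and $\mathrm C_1$ holds by Lemma \ref{lem:cond}. With $B_0=(\theta_0-y_0)/\mu$ we have $\psi-B_0h=Y-y_0-B_0X$, and the bound is finite. Theorem \ref{thm:CE} gives
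\[
N^{1/2}(\h\theta_{CE}-\theta_0)\Rightarrow N\left(0,\,E\left[(Y-y_0-B_0X)^2/X\right]\right).
\]

For the alternatives, write $\h Ef=N^{-1}\sum_{\mc S}f(V_i)/\pi_i$ and $r_N=N^{-\beta/(1+\beta)}$. For $x\ge1$ the tail $P(I/\pi>x)$ is proportional to $x^{-1-\beta}$. Hence $(\h E1-1)/r_N$ converges to a non-degenerate stable variable $Z$ of index $1+\beta$. If $|f-f_0|\le c'X^{1/2}$ for a constant $f_0$, then
\[
\h Ef-Ef=f_0(\h E1-1)+O_P(N^{-1/2}).
\]
The CS multiplier solves $\h Eh=\lambda\h E[h^2/(1+\lambda h)]$. Since $|h|\le1$, this gives $|\lambda|\h Eh^2\le(1+|\lambda|)|\h Eh|$. Therefore $\lambda=O_P(r_N)$, and then $\lambda=\h Eh/E[h^2]+o_P(r_N)$. Expanding the weights in $\lambda$ gives $\h\theta_{CS}-\theta_0=\h E(\psi-B_1h)+o_P(r_N)$. It follows that
\[
\frac{\h\theta_{CS}-\theta_0}{r_N}\Rightarrow(y_0-\theta_0+B_1\mu)Z,\qquad
\frac{\h\theta_{PL}-\theta_0}{r_N}\Rightarrow(y_0-\theta_0)Z .
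\]
The first coefficient vanishes only if $y_0$ equals the intercept of the population regression line of $Y$ on $X$. For $Y=X^2$, for example, the two coefficients are $\beta(\beta+1)/\{(\beta+2)(\beta+3)\}$ and $-\beta/(\beta+2)$. The exponent $\beta/(1+\beta)$ can be arbitrarily small, while the CE estimator keeps the exponent $1/2$.

\section{Discussion}

The moment assumptions in the theory of the CE estimator can be separated into two requirements. The model needs a finite information bound, and the design and constraints need Condition $\mathrm C_1$. Without the first there is no regular estimator. Without the second, every system of non-negative weights loses the root-$N$ rate in some model with a finite bound. Negative weights help exactly when $\mathrm C_\infty$ holds and $\mathrm C_1$ does not.

When $U$ has infinite variance, \eqref{eq:finite} is a real restriction. It says that the constraints nearly determine the estimating function among the units of lowest visibility. Our limits are pointwise in the population law, and we have kept the assumption of independent selection. Theorem \ref{thm:eff} concerns the conditional experiment, so it does not exclude further gains from knowing $N$ or from observing unsampled units.

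\appendix
\section{Proofs}

Call a random array $(c_i)_{i\le N}$ \emph{stable} if $\sum(c_i-1)^2=O_P(1)$, and \emph{calibrated} if $\sum c_iU_i=0$. Arrays need only be defined on events of probability tending to one. A stable array has $\max|c_i|=O_P(1)$, so products of stable arrays are stable. The sufficiency proofs show that the CE weights are stable. They do not need the usual estimate $\max|q_i-1|=o_P(1)$.

If the $X_i$ are i.i.d.\ and $E|X|^s<\infty$ with $0<s<2$, the Marcinkiewicz--Zygmund law gives
\begin{equation}\label{eq:MZ}
\Big(\sum X_i^2\Big)^{1/2}=o(N^{1/s})\quad\text{almost surely.}
\end{equation}
Take $s=1$ and apply the Cauchy--Schwarz inequality. For stable $c$ and integrable $X$ we obtain
\begin{equation}\label{eq:LLN}
N^{-1}\sum|c_i-1||X_i|\to0,\qquad N^{-1}\sum c_iX_i\to E[X]\quad\text{in probability.}
\end{equation}

\begin{lem}\label{lem:root}
Let $c$ be stable and calibrated. With probability tending to one, $\Psi_N(\theta)=N^{-1}\sum c_i\tilde\psi_{\theta,i}$ has a unique root $\h\theta$ in a fixed ball around $\theta_0$. This root is consistent, $\Psi_N'(\h\theta)\to G$ in probability, and for every $B$,
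\[
\h\theta-\theta_0=-\{G+o_P(1)\}^{-1}N^{-1}\sum c_i(\tilde\psi_i-BU_i).
\]
\end{lem}

\begin{proof}
By \eqref{eq:LLN}, $\Psi_N(\theta_0)\to0$. By the uniform law of large numbers and \eqref{eq:LLN} with $X=\tilde L$, $\Psi_N'(\theta)\to E[\psi'_\theta]$ uniformly. The limit is continuous in $\theta$. So on a small fixed ball, with probability tending to one, $\theta\mapsto\theta-G^{-1}\Psi_N(\theta)$ is a contraction with constant $1/2$ that maps the ball into itself. Its fixed point satisfies $|\h\theta-\theta_0|\le2|G^{-1}\Psi_N(\theta_0)|$. Integrate $\Psi_N'$ from $\theta_0$ to $\h\theta$ and use $\sum c_iU_i=0$.
\end{proof}

For $t\in\{1,\infty\}$ define
\[
\rho_t(u)=2(u\wedge t)-(u\wedge t)^2,\qquad Q(a)=E[(a^TU)^2\wedge1].
\]
The function $\rho_t$ is concave, with derivative $2(1-u\wedge t)$. The function $Q$ is continuous, non-decreasing along rays and positive on the unit sphere. Also $Q(xa)\ge x^2Q(a)$ for $0\le x\le1$. Hence for some $c_0>0$,
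\begin{equation}\label{eq:Q}
Q(a)\ge c_0(|a|^2\wedge1).
\end{equation}

\begin{lem}\label{lem:stable}
Condition $\mathrm C_t$ implies that for some $C\ge3$,
\begin{equation}\label{eq:drift}
E\max\{\rho_t(a^TU),-C\}\le0\quad\text{for all $a$ near $0$.}
\end{equation}
If \eqref{eq:drift} holds, then almost surely $M_N(a)=\sum\rho_t(a^TU_i)$ has a maximizer $\h a$ for all large $N$. The array $c_i=1-(\h a^TU_i\wedge t)$ is calibrated and stable, and $\sum(c_i-1)^2=O(\log N)$ almost surely.
\end{lem}

\begin{proof}
We may take $C\ge3$ in \eqref{eq:C}. Let $A=\{\rho_t(a^Th/\nu)<-C\}$. On $A$ we have $|a^Th|>\nu$, so $E[\nu;A]\le|a|E|h|\le\delta$ for small $a$. For the corresponding $y$,
\[
\max\{\rho_t(a^TU),-C\}=2\tilde y-\tilde y^2-CI1_A ,
\]
and $\tilde y$ is bounded. The expectation is $2E[y]-E[y^2/\nu]-CE[\nu;A]$, which is at most zero by \eqref{eq:C}.

Now assume \eqref{eq:drift}, and put $\phi=\max(\rho_t,-2C-1)$. Direct calculation gives $\rho_t(u)\le2\rho_t(u/2)-(u^2\wedge1)/2$. Consequently
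\[
\phi(u)\le2\max\{\rho_t(u/2),-C\}-(u^2\wedge1)/2,\qquad|\phi(u)|\le(2C+1)(|u|\wedge1).
\]
In particular $E\phi(a^TU)\le-Q(a)/2$ for small $a$.

For $1\le K=o(N)$ let $\mc K=\{a:Q(a)\le K/N\}$. By \eqref{eq:Q}, for large $N$ this is a compact neighborhood of $0$, and it shrinks to $0$. As in Auerbach's lemma, choose $a_1,\ldots,a_r\in\mc K$ to maximize $|\det(a_1,\ldots,a_r)|$. By Cramer's rule, each $a\in\mc K$ is a combination of the $a_j$ with coefficients in $[-1,1]$. So the functions $x\mapsto\phi(a^Tx)$, $a\in\mc K$, have the envelope
\[
F(x)=(2C+1)\sum_{j=1}^r(|a_j^Tx|\wedge1),\qquad N\,E[F(U)^2]\le(2C+1)^2r^2K .
\]
Their subgraphs are described by a fixed number of polynomial inequalities of degree at most two. They therefore form a VC-subgraph class whose index is bounded in terms of $r$. For such a class, the expected supremum of the centered sums is at most $(N\,E[F^2])^{1/2}$ times a constant depending only on the index \citep[Theorems 2.6.7 and 2.14.1]{VW}. Thus
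\[
Z_N=\sup_{a\in\mc K}\Big|\sum\phi(a^TU_i)-NE\phi(a^TU)\Big|
\]
satisfies $E[Z_N]\le C_1K^{1/2}$, where $C_1$ depends only on $r$ and $C$.

On $\mc K$ we have $M_N(a)\le Z_N-NQ(a)/2$. Suppose $Z_N<K/2$. Then $M_N<0=M_N(0)$ wherever $Q=K/N$. By concavity $M_N<0$ outside $\mc K$. So a maximizer $\h a$ exists and $M_N(\h a)\le K/2$. Stationarity gives $\sum c_iU_i=0$. The identity $\rho_t(u)-2u(1-u\wedge t)=(u\wedge t)^2$ then gives
\[
\sum(c_i-1)^2=M_N(\h a)\le K/2 .
\]
Since $P(Z_N\ge K/2)\le2C_1K^{-1/2}$ for each fixed $K$ and all large $N$, the array is stable.

For the almost sure statements we use the inequality of \citet{Bousquet}. If the centered summands are bounded by $b$ and each sum has variance at most $v$, it implies
\[
P\{Z_N\ge2E[Z_N]+(2vx)^{1/2}+2bx\}\le e^{-x}.
\]
Here $b=2(2C+1)$ and $v=(2C+1)^2K$. Take $x=2\log N$ and $K=K_0\log N$ with $K_0$ large. Then $P(Z_N\ge K/2)\le N^{-2}$, and the Borel--Cantelli lemma applies.
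\end{proof}

The next lemma is deterministic. It transfers stability from any non-negative calibrated array to the empirical likelihood weights.

\begin{lem}\label{lem:transfer}
Let $q$ satisfy \eqref{eq:q}. Suppose $c_i\ge0$, $\sum c_iU_i=0$ and $\sum(c_i-1)^2=d$. Then $\sum(q_i-1)^2\le4d(d+2)$.
\end{lem}

\begin{proof}
Put $x_i=q_i-1$ and $z_i=c_i-1$. We have $\h\kappa^TU_i=-x_i/q_i$ and $\sum(q_i-c_i)U_i=0$. So the numbers $b_i=x_i(x_i-z_i)/q_i$ sum to zero.

A term $b_i$ is negative only if $x_i$ lies strictly between $0$ and $z_i$. If $0<x_i<z_i$, then $|b_i|\le z_i^2$. If $z_i<x_i<0$, then $|b_i|=|x_i|(1-c_i/q_i)\le|x_i|(1-c_i)\le z_i^2$, where we used $c_i\ge0$. Hence the positive terms sum to at most $d$.

On $\mc J=\{i:|x_i|\ge2|z_i|\}$ we have $b_i\ge x_i^2/(2q_i)$, so $\sum_{\mc J}x_i^2/q_i\le2d$. Since $x_i^2/q_i\ge q_i-2$, it follows that $q_i\le2d+2$ on $\mc J$. Therefore $\sum_{\mc J}x_i^2\le4d(d+1)$. The other indices contribute at most $4d$.
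\end{proof}

For $t=1$ the array in Lemma \ref{lem:stable} is non-negative. So \eqref{eq:drift} with $t=1$ implies that
\begin{equation}\label{eq:qstable}
\text{$q$ is stable, and }\sum(q_i-1)^2=O(\log^2N)\text{ almost surely.}
\end{equation}

\begin{lem}\label{lem:orth}
Suppose \eqref{eq:finite} holds, and let $e_i$ be a fixed coordinate of $\tilde\eps_i$. For stable arrays $c$ and $c'$, the orthogonal projection of $(c_i'e_i)_{i\le N}$ on the subspace $\{(c_i\,a^TU_i)_{i\le N}:a\in\R^r\}$ has length $o_P(N^{1/2})$.
\end{lem}

\begin{proof}
Put $H_M=E[U^{\otimes2};|U|\le M]$ and $k_M=E[Ue;|U|\le M]$. The matrices $H_M$ increase with $M$ and are positive definite for large $M$. We claim that
\[
\eta_M=(k_M^TH_M^{-1}k_M)^{1/2}=\max\{a^Tk_M:a^TH_Ma\le1\}\to0\quad\text{as $M\to\infty$.}
\]
The maximizers $a_M$ are bounded, so it suffices to consider a subsequence with $a_M\to a$. The variables $a_M^TU1_{\{|U|\le M\}}$ are bounded in $L^2$ and converge pointwise to $a^TU$. Hence $a^TU\in L^2$, and the convergence is also weak in $L^2$. By \eqref{eq:orth}, $\eta_M\to E[e\,a^TU]=0$.

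Now let $a$ satisfy $N^{-1}\sum c_i^2(a^TU_i)^2\le1$. Split the sum at $|U_i|=M$ and apply the Cauchy--Schwarz inequality to each part:
\[
\Big|N^{-1}\sum c_ic_i'e_i\,a^TU_i\Big|\le(\h k^T\h H^{-1}\h k)^{1/2}+\Big\{N^{-1}\sum_{|U_i|>M}(c_i'e_i)^2\Big\}^{1/2},
\]
where $\h H=N^{-1}\sum_{|U_i|\le M}c_i^2U_i^{\otimes2}$ and $\h k=N^{-1}\sum_{|U_i|\le M}c_ic_i'U_ie_i$. The right side does not involve $a$. By \eqref{eq:LLN} it converges in probability to $\eta_M+E[e^2;|U|>M]^{1/2}$. Let $M\to\infty$.
\end{proof}

The last lemma supplies the groups used in both necessity proofs.

\begin{lem}\label{lem:fail}
Suppose $\mathrm C_t$ fails. Then there are integers $N_k\to\infty$ and functions $y_k=(a_k^Th\wedge t\nu)1_{A_k^c}$, with $\sigma_k^2=E[y_k^2/\nu]\in(0,\infty)$, such that
\[
N_k^{1/2}E[y_k]/\sigma_k\ge4^k/2,\qquad\sup_k|a_k|/\sigma_k<\infty .
\]
Moreover, the event $\mc E_k$ that no sampled unit among the first $N_k$ lies in $A_k$ has probability at least $1/2$.
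\end{lem}

\begin{proof}
Choose $a_k$ and $A_k$ with $p_k=E[\nu;A_k]\le4^{-k}$, $\sigma_k<\infty$ and $E[y_k]>4^kp_k^{1/2}\sigma_k$. Then $\sigma_k>0$. Also $p_k>0$, since otherwise $E[y_k]\le E[a_k^Th]=0$. Put $N_k=\lceil1/(4p_k)\rceil$. Then $1/4\le N_kp_k\le1/2$, which gives the first and last assertions.

Let $b_k=a_k/|a_k|$, and let $u_-$ denote the negative part of $u$. Off $A_k$ we have $|\tilde y_k|\ge(a_k^TU)_-$. Therefore
\[
\sigma_k^2/|a_k|^2\ge E[(b_k^TU)_-^2\wedge1]-p_k .
\]
By Assumption 1 the expectation is a positive continuous function of $b_k$ on the unit sphere. It is thus bounded away from zero.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:CE}}
\begin{proof}
$(1)\Rightarrow(2)$. Lemma \ref{lem:stable} gives \eqref{eq:drift}, which is the only consequence of $\mathrm C_1$ that we use. By \eqref{eq:qstable}, $q$ is stable and calibrated. The vector with entries $q_i-1=-q_i\h\kappa^TU_i$ has length $O_P(1)$, and it lies in the subspace of Lemma \ref{lem:orth} with $c=q$. Taking $c'=1$ there gives
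\begin{equation}\label{eq:key}
\sum(q_i-1)\tilde\eps_i=o_P(N^{1/2}).
\end{equation}
Lemma \ref{lem:root} with $B=B_0$ and the central limit theorem now give \eqref{eq:attain}.

$(2)\Rightarrow(3)$. In the ratio model $\psi_\theta=y-\theta\nu$ we have $\h\theta_{CE}=\sum_{\mc S}\h w_iy(V_i)/\sum_{\mc S}\h w_i\nu_i$. Take $w_{Ni}=\Upsilon\h w_i/\sum_{\mc S}\h w_j\nu_j$, and take zero weights when $\h w$ is undefined.

$(3)\Rightarrow(1)$. Let $\mc Y_0\subset\mc Y$ be the Banach space of functions with finite norm
\[
\inf\{c:|y|\le c|h|\}+E[y^2/\nu]^{1/2}.
\]
Put $\Lambda_Ny=N^{1/2}\{\sum_{\mc S}w_{Ni}y(V_i)-E[y]\}$. Each $\Lambda_N$ is a continuous linear map from $\mc Y_0$ to the space of random variables under convergence in probability. The bounded sets of that space are the tight families. By (3), the maps are pointwise bounded. By the Banach--Steinhaus theorem \citep[Theorems 2.4 and 2.6]{Rudin}, they are then uniformly bounded on bounded sets. That is, $\Lambda_Ny$ is tight uniformly over $N$ and over $y$ in any ball of $\mc Y_0$.

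Suppose $\mathrm C_1$ fails, and use Lemma \ref{lem:fail}. Since $|y_k|\le|a_k||h|$, the functions $y_k/\sigma_k$ lie in a ball of $\mc Y_0$. On $\mc E_k$ we have $y_k(V_i)\le a_k^Th_i$ for all sampled units. The weights are non-negative, so on $\mc E_k$,
\[
\Lambda_{N_k}(y_k/\sigma_k)\le\frac{|a_k|}{\sigma_k}N_k^{1/2}\Big|\sum_{\mc S}w_{N_ki}h_i\Big|-\frac{4^k}2 .
\]
The first term on the right is $O_P(1)$, because the coordinates of $h$ belong to $\mc Y$. As $P(\mc E_k)\ge1/2$, this contradicts tightness.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:LE}}
\begin{proof}
$(1)\Rightarrow(2)$. For $t=\infty$ the array in Lemma \ref{lem:stable} is the one defining $\h\theta_{LE}$. So $\sum(\h a^TU_i)^2=O_P(1)$. Lemma \ref{lem:orth} with both arrays equal to one gives $\sum(\h a^TU_i)\tilde\eps_i=o_P(N^{1/2})$. Apply Lemma \ref{lem:root}.

$(2)\Rightarrow(3)$. Take $T_N=\Upsilon\h\theta_{LE}$ in the ratio model.

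$(3)\Rightarrow(1)$. We use the randomization device familiar from slow rate results \citep[Chapter 7]{DGL}. Suppose $\mathrm C_\infty$ fails. In the notation of Lemma \ref{lem:fail}, put
\[
\Delta_k=\frac{2^{-k}}{\sigma_k}\,a_k^Th\,1_{A_k}=\frac{2^{-k}}{\sigma_k}(a_k^Th-y_k),\qquad y^{\xi}=\sum_{k\ge1}\xi_k\Delta_k,\quad\xi\in\{0,1\}^{\mathbb N}.
\]
Each $y^\xi$ is bounded by a multiple of $|h|$. With $b=\sum_k\xi_k2^{-k}a_k/\sigma_k$ we have $E[(y^\xi-b^Th)^2/\nu]\le1$. Hence $y^\xi\in\mc Y$.

Let $f_k(\xi)$ be the probability that $N_k^{1/2}|T_{N_k}-E[y^\xi]|\ge2^{k-2}$ when the response is $y^\xi$. Suppose $\xi$ and $\xi'$ differ only in coordinate $k$. The two data sets then coincide on $\mc E_k$, while the two means differ by $|E[\Delta_k]|\ge2^{k-1}N_k^{-1/2}$. So $f_k(\xi)+f_k(\xi')\ge1/2$.

If the $\xi_k$ are independent fair coins, each $f_k$ therefore has mean at least $1/4$. By Fatou's lemma the same is true of $\limsup_kf_k$. For some fixed $\xi$ we thus have $\limsup_kf_k(\xi)>0$, which contradicts (3).
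\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:cond}}
\begin{proof}
$1.$ We claim that for some $T\ge1$ and all small $a$,
\begin{equation}\label{eq:S}
E[|a^TU|;|a^TU|>T]\le Q(a)/2 .
\end{equation}
A cell of type (a) contributes at most $|a|^2E[|U|^2;|U|>1/|a|,A_j]$ to the left side. This is $o(Q(a))$ by \eqref{eq:Q}.

For a cell of type (b), let $b$ be the length of the projection of $a$ on the span of $h(A_j)$. If $b=0$ the cell contributes nothing. Otherwise, by Karamata's theorem, it contributes at most
\[
bE[|U|;|U|>T/b,A_j]\sim\frac{\beta_j}{\beta_j-1}T^{1-\beta_j}F_j(1/b)\quad\text{as $b\to0$.}
\]
For large $T$ and small $a$ this is at most $P(|a^TU|>1,A_j)/4$. These bounds sum to at most $Q(a)/4$, which proves \eqref{eq:S}.

For all $u$,
\[
\max\{\rho_1(u),-2T-1\}\le2u-(u^2\wedge1)+2|u|1_{\{|u|>T\}}.
\]
So \eqref{eq:S} gives \eqref{eq:drift} with $t=1$. As shown above, this implies statement (2) of Theorem \ref{thm:CE}, and hence $\mathrm C_1$.

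\smallskip
$2.$ For the first population, let $(h,\nu)=(-1,1)$ with probability $1/2$. For $k\ge1$, let $(h,\nu)=(1,2^{-k^2})$ with probability $2^{-k-1}$. Take $t=\infty$, $a=-1$ and $A=\{\nu<2^{-k^2}\}$. Then
\[
E[y]=2^{-k-1},\qquad E[\nu;A]\le2^{-(k+1)^2}2^{-k-1},\qquad E[y^2/\nu]\le2^{k^2}.
\]
So \eqref{eq:C} would need $C\ge2^k$ for all large $k$.

For the second population, put $\eta_k=4^{-k(k+1)}$. Block $k\ge1$ contains the atoms $(h,\nu)=(1,4^{-j}\eta_k)$ with probabilities $c2^j4^{-k}$, $0\le j\le k$. It also contains the atom $(-1,4^{-k}\eta_k)$, whose probability is the sum of these. Here $c$ is the normalizing constant. We have
\begin{equation}\label{eq:griffin}
|E[U;|U|\le x]|\le4xP(|U|>x)\quad\text{for all $x>0$.}
\end{equation}
Indeed, block $k$ contributes zero to the left side unless $4^j\le\eta_kx<4^{j+1}$ for some $0\le j<k$. In that case it contributes at most $c2^{j+1}4^{-k}$. Its atom $j+1$ then contributes at least $c2^{j-1}4^{-k}$ to $xP(|U|>x)$.

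Given $A$, put $p_A=E[\nu;A]$ and $\sigma^2=E[U^2;A^c]$. We may assume that both are positive and finite. Take $x=\sigma p_A^{-1/2}$. By \eqref{eq:griffin},
\begin{align*}
|E[U;A^c]|&\le|E[U;|U|\le x]|+E[|U|;A,|U|\le x]+E[|U|;A^c,|U|>x]\\
&\le4x(p_A+\sigma^2/x^2)+xp_A+\sigma^2/x=10\,\sigma p_A^{1/2}.
\end{align*}
Thus $\mathrm C_\infty$ holds.

Now take $t=1$ and $a=\eta_k$. Let $A$ consist of the negative atom of block $k$ and all later blocks. On the earlier blocks $y=\eta_kh$, which has mean zero on each of them. On the positive atoms of block $k$, $y=\nu$. Hence
\[
E[y]\ge c\,4^{-k}\eta_k,\qquad E[y^2/\nu]\le(2c+1)4^{-k}\eta_k,\qquad E[\nu;A]\le(2c+1)8^{-k}\eta_k .
\]
So \eqref{eq:C} would need $C\ge2^kc^2/(2c+1)^2$ for all large $k$, and $\mathrm C_1$ fails.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:eff}}
\begin{proof}
Let $P_{\mc S}$ be the law of a sampled unit. The tilted sample law is $(1+\zeta s)P_{\mc S}$, which has score $s$. The implicit function theorem gives $\theta_s'(0)=-G^{-1}E[s\psi]$. The space $\mc T$ is the common kernel of finitely many linear functionals on the bounded functions. So for integrable $y$,
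\begin{equation}\label{eq:ann}
E[sy]=0\text{ for all }s\in\mc T\quad\Longrightarrow\quad y=a^Th+b\nu\text{ almost surely, for some }a,b .
\end{equation}

We use the convolution theorem \citep[Theorem 25.20 and Lemma 25.23]{vdV}. Suppose that, on a linear space of scores, the derivative of the parameter is $E_{\mc S}[s\varphi]$, where the coordinates of $\varphi$ lie in the closure of that space. Then the limit law of a regular estimator has the factor $N(0,E_{\mc S}[\varphi^{\otimes2}])$. An asymptotically linear estimator with influence function $\varphi$ is regular.

$1.$ Suppose $s\mapsto E[s\psi]$ is bounded on $\mc T$ in the $L^2(P_{\mc S})$ norm. For each coordinate $j$, the Riesz theorem gives $z$ with $E[\nu z^2]<\infty$ and $E[s\psi_j]=E[s\nu z]$ on $\mc T$. By \eqref{eq:ann}, $\psi_j-a^Th=\nu(z+b)$ for some $a$ and $b$. So \eqref{eq:finite} holds.

If \eqref{eq:finite} fails, some coordinate of $\theta_s'(0)$ is therefore unbounded over scores of unit norm. Apply the convolution theorem to the line spanned by each such score. That coordinate of the limit law of a regular estimator would have normal factors of arbitrarily large variance. It would then give zero mass to every bounded interval, which is impossible.

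$2.$ Put $\varphi=-\Upsilon G^{-1}\eps/\nu$. Then $\theta_s'(0)=E_{\mc S}[s\varphi]$ and $E_{\mc S}[\varphi^{\otimes2}]=\Upsilon\mc V$. Let $z(V)\in L^2(P_{\mc S})$ be orthogonal to $\mc T$. By \eqref{eq:ann}, $\nu z=a^Th+b\nu$, and necessarily $a^Th\in\mc H$. Then $E[z\eps]=0$ by \eqref{eq:orth} and $E[\eps]=0$. So the coordinates of $\varphi$ lie in the closure of $\mc T$, and the convolution statement follows.

Under $\mathrm C_1$, inequality \eqref{eq:drift} also holds under $P_{\mc S}$, since its left side is only divided by $\Upsilon$. The proof of \eqref{eq:attain} therefore applies to $n$ i.i.d.\ draws from $P_{\mc S}$, with $G/\Upsilon$ in place of $G$. It shows that $\h\theta_{CE}$ has influence function $\varphi$.

$3.$ Convergence in probability follows from \eqref{eq:qstable} and Lemma \ref{lem:root}. For the last assertion we may take $\delta<1$. By \eqref{eq:MZ} and \eqref{eq:qstable}, almost surely
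\[
N^{-1}\sum|q_i-1|(|\tilde\psi_i|+\tilde L_i)=o\big(N^{-\delta/(1+\delta)}\log N\big).
\]
So the limits in the proof of Lemma \ref{lem:root} hold almost surely.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:comp}}
\begin{proof}
$1.$ Conditioning on $V$ gives $E[(\psi-Bh)^{\otimes2}/\pi]=E[(1+\tau^2)(\psi-Bh)^{\otimes2}/\nu]$. So \eqref{eq:finite} holds. Apply Theorem \ref{thm:CE} and \eqref{eq:pyth}.

$2.$ Let $y$ be a coordinate of $\psi-Bh$. Put $X=Iy/\pi$ and $s=1/(1-c)\in(1,2)$, so that $\sum X_i=O_P(N^{1/s})$. For independent copies $X_i'$, L\'evy's inequality gives $\max|X_i-X_i'|=O_P(N^{1/s})$. Hence $P(|X|>x)=O(x^{-s})$. Since $\tilde y=E[X\mid I,V]$, Jensen's inequality gives
\[
xP(|\tilde y|>2x)\le E(|\tilde y|-x)_+\le E(|X|-x)_+=O(x^{1-s}).
\]
With $b=N^{1/s}$ it follows that $NE[|\tilde y|;|\tilde y|>b]=O(b)$ and $NE[\tilde y^2;|\tilde y|\le b]=O(b^2)$. As $E[\tilde y]=0$, both $\sum\tilde y_i$ and $(\sum\tilde y_i^2)^{1/2}$ are $O_P(b)$. By stability $\sum q_i\tilde y_i=O_P(b)$, and Lemma \ref{lem:root} gives the rate. For the last assertion take $B=0$, and note that $|\sum_{\mc S}\psi(V_i)/\pi_i|\le|\h\theta_{PL}-\theta_0|\sum_{\mc S}L(V_i)/\pi_i$.
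\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:fit}}
\begin{proof}
$1.$ Put $\Delta=\h\alpha-\alpha_0$. Let $\omega_i=\nu_i/\nu(V_i;\h\alpha)$ for sampled units and $\omega_i=1$ otherwise. Let $m_\delta(v)\le2m(v)$ be the largest distance between $\dot\ell(v)$ and the gradient of $\log\nu(v;\alpha)$ over $|\alpha-\alpha_0|\le\delta$. When $|\Delta|\le\delta$,
\[
|\log\omega_i|\le I_im(V_i)|\Delta|,\qquad|\log\omega_i+I_i\dot\ell_i^T\Delta|\le I_im_\delta(V_i)|\Delta| .
\]
We have $\max I_im(V_i)=o_P(N^{1/2})$, and $E[\nu m_\delta^2]\to0$ as $\delta\to0$. Hence $\max|\omega_i-1|=o_P(1)$, both $\omega$ and $1/\omega$ are stable, and
\begin{equation}\label{eq:omega}
\sum(\omega_i-1+I_i\dot\ell_i^T\Delta)^2=o_P(1).
\end{equation}

Let $\check q$ and $\check\kappa$ solve \eqref{eq:q} for the vectors $\omega_iU_i$. The array $q_i/\omega_i$ is non-negative, stable and calibrated for these vectors. By Lemma \ref{lem:transfer}, $\check q$ is stable. So $c_i=\check q_i\omega_i$ is stable and calibrated for the $U_i$, and $\check\theta_{CE}$ is the root in Lemma \ref{lem:root}. Now
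\[
\sum c_i\tilde\eps_i=\sum\tilde\eps_i+\sum(\omega_i-1)\tilde\eps_i+\sum(\check q_i-1)\omega_i\tilde\eps_i .
\]
By \eqref{eq:omega} and the Cauchy--Schwarz inequality, the second sum is $-ND\Delta+o_P(N^{1/2})$. Since $\check q_i-1=-c_i\check\kappa^TU_i$, the third is $o_P(N^{1/2})$ by Lemma \ref{lem:orth} with $c'=\omega$.

$2.$ Given $V$, the variable $I(\nu/\pi-1)$ has mean zero and second moment $\nu\tau^2$. So $\tilde\eps$ and $I\dot\ell(\nu/\pi-1)$ are uncorrelated, with covariance matrices $\Omega$ and $\tau^2J$. This gives $\check{\mc V}$. The matrix Cauchy--Schwarz inequality for $\nu^{-1/2}\eps$ and $\nu^{1/2}\dot\ell$ gives $DJ^{-1}D^T\le\Omega$. Finally, $G\mc V(B)G^T=(1+\tau^2)E[(\psi-Bh)^{\otimes2}/\nu]\ge(1+\tau^2)\Omega$ by \eqref{eq:pyth}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:inf}}
\begin{proof}
By Lemma \ref{lem:root}, $\h G\to G$. Write $\tilde\psi_{\h\theta_{CE},i}=\tilde\eps_i+B_0U_i+d_i$. By \eqref{eq:MZ} with $s=1$,
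\[
\sum|d_i|^2\le|\h\theta_{CE}-\theta_0|^2\sum\tilde L_i^2=o_P(N).
\]
The regression removes $B_0U_i$ exactly. By Lemma \ref{lem:orth} it changes each coordinate of $(\tilde\eps_i)$ by a vector of length $o_P(N^{1/2})$. Thus $\sum|\h e_i-\tilde\eps_i|^2=o_P(N)$, and $\h\Omega\to\Omega$.

Now let $\Omega$ be non-singular. If $a^Th+b^T\eps=0$ almost surely, then $a^Th\in\mc H$, and \eqref{eq:orth} gives $b^T\Omega b=0$. So $b=0$ and $a=0$. The origin is therefore eventually interior to the convex hull of the $(U_i,\tilde\eps_i)$. The dual forms of the two empirical likelihoods then give
\[
R_N=2\sup_{a,b}\sum\log\frac{1+a^TU_i+b^T\tilde\eps_i}{1+\h\kappa^TU_i}=2\sup_{z\in\mc Z}\sum\log(1+z_i).
\]
Here $\mc Z\subset\R^N$ is spanned by the columns of the matrices $X$ and $W$, whose rows are $q_iU_i^T$ and $N^{-1/2}q_i\tilde\eps_i^T$.

Let $\Pi$ be the projection on the column space of $X$, let $F=W-\Pi W$, and let $\one$ be the vector of ones. By \eqref{eq:q}, $\Pi\one=0$. By Lemma \ref{lem:orth} with $c=c'=q$, $|\Pi W|=o_P(1)$. Also $\max|q_i\tilde\eps_i|=o_P(N^{1/2})$. With \eqref{eq:LLN} and \eqref{eq:key} these facts give
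\[
F^T\one=W^T\one\Rightarrow N(0,\Omega),\qquad F^TF=\Omega+o_P(1),\qquad\max_{i,j}|F_{ij}|=o_P(1).
\]
The projection of $\one$ on $\mc Z$ is $z^\star=F(F^TF)^{-1}F^T\one$. It satisfies $\sum z_i^\star=|z^\star|^2\Rightarrow\chi_p^2$ and $\max|z_i^\star|=o_P(1)$. Taking $z=z^\star$ shows that $R_N\ge|z^\star|^2+o_P(1)$.

For the reverse bound, apply $\log x\le wx-1-\log w$ with $x=1+z_i$ and $w=1-z_i^\star$. Since $\one-z^\star$ is orthogonal to $\mc Z$, every admissible $z\in\mc Z$ satisfies
\[
2\sum\log(1+z_i)\le2\sum\{-z_i^\star-\log(1-z_i^\star)\}=|z^\star|^2+o_P(1).\qedhere
\]
\end{proof}

\end{document}
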